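\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Gb}{\mathbb{G}_b}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ib}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Optimal tuning of group actions with bounded orbits:\\ spectral gap and exact sampling for arbitrary targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choi, Lim and Wang showed that sandwiching a reversible kernel $P$ between Gibbs orbit kernels never decreases its absolute spectral gap, and that logarithmically many group actions give an exact sampler for certain structured targets. We obtain quantitative versions of both results for every target $\pi$ on $n$ states and every bound $b$ on the orbit size. We define an explicit constant $\tau_b(\pi)$ from the sorted probabilities. For any $P$ with at most $bt$ neighbours per state, the largest gap attainable with $t$ group actions is $\min\{1,t/\tau_b(\pi)\}$ up to absolute constants. This holds for all $t\geq2$ if $b\geq3$, and all $t\geq 3$ if $b=2$. The optimal order is reached by alternating two fixed actions (three if $b=2$) that do not depend on $P$. For almost every $\pi$, no deterministic sequence of actions with orbits smaller than the state space samples exactly. In contrast, every $\pi$ is sampled exactly by a random, state-independent sequence of fixed length $O(\tau_b(\pi)\log(1/\pi_{\min}))$. Length $\Omega(\tau_b(\pi)+\log_b n)$ is always necessary, and the upper bound is attained in an example. For targets comparable to the uniform distribution, the optimal length is $\Theta(\log_b n)$ for all $n>b$.
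\end{abstract}

\tableofcontents

\section{Introduction}

A Markov chain Monte Carlo sampler that moves locally may need a very long time to travel between the regions favoured by its target $\pi$. One remedy is to interleave it with structured non-local moves, as in \citet{CD}. Group averaging \citep{CW25} draws such moves from a group action. The Gibbs kernel $G$ resamples from $\pi$ inside the current orbit, and the base kernel $P$ is replaced by $GPG$. With several actions one uses $TPT^*$, where $T=G_1\cdots G_t$.

Our starting point is \citet{CLW}. They prove that these sandwiches never decrease the absolute spectral gap $\lambda$ (their Propositions 3.2 and 8.1), and that well-chosen actions can achieve much more. For the uniform target on $n$ states, they construct two rapidly converging actions with orbits of size at least $\sqrt n$ (Proposition 8.7). When $n=2^d$ and $d$ is a power of two, they write the exact sampler $\Pi$ as a product of $O(\log n)$ Gibbs kernels with bounded orbits (Corollary 8.9), and they also treat a periodic variant. The general statement thus leaves the size of the gain open, while the quantitative statements concern special targets. We ask how much tuning can achieve for an arbitrary target. A single orbit gives $G=\Pi$, so a budget is needed. We require orbits of size at most $b$, so that a Gibbs step evaluates the unnormalised target at most $b$ times.

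Subsequent work on tuning has concentrated on partitions with a prescribed number of blocks, under Kullback--Leibler (KL), Frobenius or Bregman criteria \citep{LC26a,LC26b,CW26a,CW26b}. For uniform $\pi$, exact products of Gibbs kernels also appear as finite-time gossip algorithms, where there are arithmetic obstructions: pairwise averaging is exact only if $n$ is a power of two \citep{Shi}, and \citet{Liu} settle the case of cliques of equal size. Our problem is also related to the fastest mixing chain of \citet{BDX}, in which the graph is prescribed, and to the measured expanders of \citet{LSZ}. Here only the target and the orbit size are prescribed. We are not aware of an earlier determination of the optimal gap in this setting, or of an exact sampler of this type for general $\pi$.

The paper has two main results, both expressed through an explicit constant $\tau_b(\pi)$ defined in \eqref{eq:tau}. The first, Theorem \ref{thm:gap}, states that
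\[
\max_{G_1,\dots,G_t}\lambda(G_1\cdots G_t\,P\,G_t\cdots G_1)\asymp\min\Big\{1,\frac{t}{\tau_b(\pi)}\Big\}
\]
for every reversible $P$ with at most $bt$ neighbours per state. The implied constants are absolute. The range is $t\geq2$ for $b\geq3$ and $t\geq3$ for $b=2$, and it cannot be enlarged. The lower bound holds for all reversible $P$.

The second, Theorem \ref{thm:exact}, concerns the least length $N_b(\pi)$ of a random sequence of actions, drawn independently of the state, that samples exactly from $\pi$. It gives
\[
\tau_b(\pi)+\log_b n\ \lesssim\ N_b(\pi)\ \lesssim\ \tau_b(\pi)\log(1/\pi_{\min})
\]
for every target, and $N_b(\pi)\asymp\log_b n$ for targets comparable to the uniform one. The two general bounds do not always match, but each is attained. Randomisation is unavoidable for almost every $\pi$.

Section \ref{sec:prelim} defines $\tau_b$ and collects the known tools that we use. Section \ref{sec:upper} bounds the gap under every choice of actions, and Section \ref{sec:construct} constructs actions that match this bound. Section \ref{sec:exact} treats exact sampling. Section \ref{sec:tuning} gives a simple criterion for efficient tuning and applies it to power laws and to the Curie--Weiss model.

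\section{Preliminaries}\label{sec:prelim}

Write $\ib{a,a'}=\{a,\dots,a'\}$ and $\ib n=\ib{1,n}$. Let $\X=\ib n$, labelled so that
\[
\pi(1)\geq\pi(2)\geq\dots\geq\pi(n)=\pi_{\min}>0 .
\]
We set $\pi(x)=0$ for $x>n$ and $\pi[k,l):=\sum_{k\leq x<l}\pi(x)$. Inner products, adjoints and norms, including operator norms, are those of $\ell^2(\pi)$. The zero-mean subspace is $\ell_0^2(\pi)$, and $\Pi(x,y):=\pi(y)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless a dependence is indicated.

For a $\pi$-stationary kernel $P$, the Dirichlet form is
\[
\E_P(f):=\langle f,(I-P)f\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .
\]
For reversible $P$, put $\rho(P):=\|P-\Pi\|$ and $\lambda(P):=1-\rho(P)$. The \emph{degree} of $P$ is $\max_x|\{y\neq x:P(x,y)>0\}|$.

\subsection{Group actions with bounded orbits}

If $\Orb(x)$ is the orbit of $x$ under a group action, the Gibbs kernel is
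\[
G(x,y)=\mathbf 1_{\{y\in\Orb(x)\}}\frac{\pi(y)}{\pi(\Orb(x))}.
\]
It is the orthogonal projection onto the functions that are constant on orbits. Every partition consists of the orbits of a cyclic group \citep[Remark 2.4]{CLW}, so we describe actions by their partitions. States that we do not list form singleton orbits. For an integer $b\geq2$, let $\Gb$ be the set of Gibbs kernels whose orbits have at most $b$ elements. It contains $I$.

For $A\subseteq\X$, let $G_A$ be the Gibbs kernel with orbit $A$ and singletons elsewhere, and put
\[
V_A(f):=\min_{\xi\in\mathbb R}\sum_{x\in A}\pi(x)(f(x)-\xi)^2=\E_{G_A}(f).
\]
The minimiser is the $\pi$-mean of $f$ on $A$. The quantity $V_A$ increases with $A$, we have $V_\X=\Var_\pi$, and $\E_G=\sum_\Orb V_\Orb$, summed over the orbits of $G$. For $x<y$,
\begin{equation}\label{eq:pair}
\tfrac12\pi(y)(f(x)-f(y))^2\leq V_{\{x,y\}}(f)\leq\pi(y)(f(x)-f(y))^2 .
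\end{equation}
A family of subsets, possibly with repetitions, has \emph{overlap} at most $m$ if each state belongs to at most $m$ of its members.

\subsection{The constant $\tau_b(\pi)$}

Suppose $n\geq b$ and let $L=\lfloor\log_b n\rfloor$. The \emph{levels} are $\X_j:=[b^j,b^{j+1})\cap\X$ for $j\in\ib{0,L}$. Define
\[
c_j:=\min_{b^{j-1}\leq k\leq b^j}\pi[k,bk)>0,\qquad j\in\ib L,
\]
and
\begin{equation}\label{eq:tau}
\tau_b(\pi):=\max_{1\leq i\leq j\leq L}\ \pi[1,b^i)\,\pi[b^j,\infty)\sum_{r=i}^j\frac1{c_r}.
\end{equation}
This is a Hardy-type constant for a birth-and-death chain on the levels with conductances $c_j$. For $n<b$ we set $\tau_b(\pi):=1$. Since $c_1\leq\min\{\pi[1,b),\pi[b,\infty)\}$, the choice $i=j=1$ shows that $\tau_b(\pi)\geq1/2$. We write $\tau$ for $\tau_b(\pi)$ when no confusion can arise.

\subsection{Products of projections}

The next two lemmas are known, and we include their short proofs. The first is the quantum union bound of \citet{Gao}; see also \citet{OV} for this style of proof, and \citet{Kwon} for its relevance to Gibbs samplers.

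\begin{lemma}\label{lem:gao}
Let $G_1,\dots,G_t$ be orthogonal projections and $\|f\|=1$. Put $u=G_t\cdots G_1f$ and $\varepsilon=\sum_i\|(I-G_i)f\|^2$. Then
\[
\|f-u\|^2\leq\varepsilon,\qquad 1-\|u\|^2\leq4\varepsilon,\qquad 1-\langle f,u\rangle\leq2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $f_0=f$ and $f_i=G_if_{i-1}$. The decomposition $f-f_i=(I-G_i)f+G_i(f-f_{i-1})$ is orthogonal, which gives the first bound by induction. Put $\delta=1-\|u\|^2=\sum_i\|(I-G_i)f_{i-1}\|^2$. By Cauchy--Schwarz,
\[
\frac\delta2\leq1-\|u\|\leq1-\langle f,u\rangle=\sum_i\langle(I-G_i)f,(I-G_i)f_{i-1}\rangle\leq\sqrt{\varepsilon\delta},
\]
and the other two bounds follow.
\end{proof}

The second is a crude comparison of systematic and random scans; see \citet{GM} for finer results.

\begin{lemma}\label{lem:scan}
Let $q\leq3$, and let $\Gamma,G_1,\dots,G_q$ be Gibbs kernels with $G_i\Gamma=\Gamma$. Suppose that $\gamma\|f\|^2\leq\sum_{i=1}^q\E_{G_i}(f)$ whenever $\Gamma f=0$. Extend the sequence by $G_{i+q}=G_i$. Then
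\[
\|G_1\cdots G_t-\Gamma\|\leq e^{-\gamma t/108}\qquad\text{for all }t\geq q .
\]
\end{lemma}

\begin{proof}
Each $G_i$ preserves $\ker\Gamma$. Take $f\in\ker\Gamma$ and define $f_i$ as above. Since $f_i$ lies in the range of $G_i$, for $i\leq q$ we have
\[
\E_{G_i}(f)\leq\|f-f_i\|^2\leq q\sum_{l=1}^q\|f_{l-1}-f_l\|^2=q(\|f\|^2-\|f_q\|^2).
\]
Hence $\|f_q\|^2\leq(1-\gamma/9)\|f\|^2$. Iterate, use $\lfloor t/q\rfloor\geq t/6$, and take adjoints.
\end{proof}

\subsection{Hardy's inequality and expanders}

We use two classical results. The discrete Hardy inequality \citep{Miclo} states that for positive $(p_j),(w_j)$ and real $g_0,\dots,g_J$,
\begin{equation}\label{eq:hardy}
\sum_{j=1}^Jp_j(g_j-g_0)^2\leq4\max_{j\in\ib J}\bigg(\sum_{i=j}^Jp_i\sum_{r=1}^j\frac1{w_r}\bigg)\sum_{j=1}^Jw_j(g_j-g_{j-1})^2 .
\end{equation}
Next, there are absolute constants $d_0,C_0$ such that for every $h\geq1$ some graph $(\ib h,E_h)$ of maximum degree at most $d_0$ satisfies
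\begin{equation}\label{eq:expander}
\sum_{a=1}^h(\varphi(a)-\overline\varphi)^2\leq C_0\sum_{\{a,a'\}\in E_h}(\varphi(a)-\varphi(a'))^2
\end{equation}
for all $\varphi$, where $\overline\varphi$ is the arithmetic mean. For square $h$ these are the Margulis--Gabber--Galil expanders \citep[Section 8]{HLW}. For other $h$, take such a graph on $\lceil\sqrt h\rceil^2\leq2h$ vertices and identify some disjoint pairs of vertices.

\section{An upper bound on the absolute spectral gap}\label{sec:upper}

We first show that a single function is slow for all sparse reversible kernels at once. Throughout this section, $n\geq b$.

\begin{lemma}\label{lem:test}
There is $f\in\ell_0^2(\pi)$ with $\|f\|=1$ such that, for every $\Lambda\geq1$ and every $\pi$-reversible $P$ of degree at most $\Lambda(b-1)$,
\[
\E_P(f)\leq\frac{68\Lambda}{\tau_b(\pi)} .
\]
\end{lemma}

\begin{proof}
Write $\mathsf F(A,A')=\sum_{x\in A,\,y\in A'}\pi(x)P(x,y)$. By reversibility, the term indexed by $(x,y)$ is at most $\pi(y)$. Counting non-zero terms therefore gives
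\begin{equation}\label{eq:count}
\mathsf F\big([1,k),[l,\infty)\big)\leq\Lambda(b-1)k\,\pi(l),\qquad k\leq l .
\end{equation}

Let $k$ attain the minimum defining $c_j$, and consider the pairs $x<b^j\leq y$. Those with $x\geq k$ contribute at most $\pi[k,b^j)$, and those with $y<bk$ at most $\pi[b^j,bk)$. By \eqref{eq:count}, the remaining ones contribute at most $\Lambda(b-1)k\pi(bk)\leq\Lambda c_j$. Thus
\begin{equation}\label{eq:cut}
\mathsf F\big([1,b^j),[b^j,\infty)\big)\leq2\Lambda c_j .
\end{equation}
Monotonicity of $\pi$ also gives $c_r\geq(b-1)b^{r-1}\pi(b^{r+1})$. Using this with \eqref{eq:count} when $i<r$, and \eqref{eq:cut} when $i=r$, we obtain
\begin{equation}\label{eq:far}
\mathsf F\big(\X_{i-1},[b^{r+1},\infty)\big)\leq2\Lambda\,2^{-(r-i)}c_r,\qquad1\leq i\leq r\leq L .
\end{equation}

Let $g$ be constant on levels, with increment $\Delta_r$ from $\X_{r-1}$ to $\X_r$. Since $\sum_{u\geq0}\frac1{(u+1)(u+2)}=1$, Cauchy--Schwarz gives
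\[
\Big(\sum_{r=i}^j\Delta_r\Big)^2\leq2\Delta_j^2+2\sum_{r=i}^{j-1}(r-i+1)(r-i+2)\Delta_r^2 .
\]
Multiply by $\mathsf F(\X_{i-1},\X_j)$ and sum over $i\leq j$. By \eqref{eq:cut}, \eqref{eq:far} and the identity $\sum_{u\geq0}(u+1)(u+2)2^{-u}=16$,
\[
\E_P(g)\leq(4+64)\Lambda\sum_{r=1}^Lc_r\Delta_r^2 .
\]

Now let $(i,j)$ attain the maximum in \eqref{eq:tau}, and put $R=\sum_{r=i}^j1/c_r$. Take $\Delta_r=1/c_r$ for $r\in\ib{i,j}$ and $\Delta_r=0$ otherwise. Then $\E_P(g)\leq68\Lambda R$. The values of $g$ on $[1,b^i)$ and on $[b^j,\infty)$ differ by $R$, so
\[
\Var_\pi(g)\geq\pi[1,b^i)\,\pi[b^j,\infty)R^2=\tau R .
\]
Centring and normalising $g$ gives $f$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $G_1,\dots,G_t\in\Gb$ and $T=G_1\cdots G_t$. Let $P$ be $\pi$-reversible of degree at most $\Lambda(b-1)$, where $\Lambda\geq1$. With $f$ as in Lemma \ref{lem:test},
\[
\langle f,Tf\rangle\geq1-\frac{136t}{\tau},\qquad
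\lambda(TPT^*)\leq\E_{TPT^*}(f)\leq\frac{136(4t+\Lambda)}{\tau}.
\]
\end{prop}

\begin{proof}
Each $G_i$ has degree at most $b-1$, so $\varepsilon\leq68t/\tau$ in Lemma \ref{lem:gao}. This proves the first claim. With $u=T^*f$ and $\E_P(\cdot)\leq2\|\cdot\|^2$,
\[
\E_{TPT^*}(f)=1-\|u\|^2+\E_P(u)\leq4\varepsilon+2\E_P(f)+4\|u-f\|^2\leq8\varepsilon+\frac{136\Lambda}\tau .\qedhere
\]
\end{proof}

\begin{remark}
The same obstruction applies to Metropolis--Hastings and Barker orbit kernels. Suppose the $G_i$ are replaced by any reversible kernels that move within orbits of size at most $b$. Minkowski's inequality along the $2t+1$ steps of the stationary chain, together with Lemma \ref{lem:test}, gives $\lambda(TPT^*)\leq68(2t+\sqrt\Lambda)^2/\tau$.
\end{remark}

\section{Construction of optimal group actions}\label{sec:construct}

The construction has two stages. We first control the variance by a family of small sets with bounded overlap. We then convert that family into two or three partitions.

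\subsection{A family of small sets with bounded overlap}

The following lemma replaces a long interval by small sets. No bound on the ratios of the probabilities is needed, because their ordering takes its place.

\begin{lemma}\label{lem:window}
Let $k\in\ib n$, $k<l\leq2bk$ and $J=[k,l)\cap\X$. There is a family $\F_J$ of subsets of $[k/2,l)\cap\X$, with sizes at most $6b$ and overlap at most $d_0+1$, such that
\[
V_J(f)\lesssim\sum_{A\in\F_J}V_A(f)\qquad\text{for all }f .
\]
\end{lemma}

\begin{proof}
If $k=1$, take $\F_J=\{J\}$. Otherwise let $h=\lfloor k/2\rfloor\geq k/3$ and $S=\lceil|J|/h\rceil\leq6b-3$. Form the array
\[
x_{s,a}=k+(s-1)h+a-1,\qquad s\in\ib{0,S},\ a\in\ib h,
\]
keeping in row $S$ only the entries that lie in $J$. Row $0$ precedes $J$, and rows $1,\dots,S$ partition $J$. Let $\F_J$ consist of the $h$ columns and of the pairs $\{x_{s,a},x_{s,a'}\}$ with $s\in\ib{0,S-1}$ and $\{a,a'\}\in E_h$. The claims on sizes and overlap are immediate.

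Let $U$ and $U'$ be the sums of $V_A(f)$ over the columns and over the pairs respectively, and let $\varphi(a)$ be the $\pi$-mean of $f$ on column $a$. For $s\geq1$ put $w_s=\pi(x_{s,1})$. Every probability in row $s$ is at most $w_s$, and every probability in row $s-1$ is at least $w_s$. By the first fact and \eqref{eq:expander},
\begin{align*}
V_J(f)&\leq2U+2\sum_{s=1}^Sw_s\sum_{a=1}^h(\varphi(a)-\overline\varphi)^2\\
&\leq2U+2C_0\sum_{s=0}^{S-1}\sum_{\{a,a'\}\in E_h}w_{s+1}(\varphi(a)-\varphi(a'))^2 .
\end{align*}
In the term indexed by $s$, bound $(\varphi(a)-\varphi(a'))^2$ by
\[
3(\varphi(a)-f(x_{s,a}))^2+3(f(x_{s,a})-f(x_{s,a'}))^2+3(f(x_{s,a'})-\varphi(a'))^2 .
\]
The second fact and \eqref{eq:pair} then give $V_J(f)\leq2U+6C_0(d_0U+2U')$.
\end{proof}

\begin{prop}\label{prop:cover}
Let $m_0=5(d_0+1)$. For every $\pi$ and $b\geq2$, there is a family $\F$ with sizes at most $6b$ and overlap at most $m_0$ such that
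\[
\Var_\pi(f)\lesssim\tau_b(\pi)\sum_{A\in\F}V_A(f)\qquad\text{for all }f .
\]
\end{prop}

\begin{proof}
If $n<b$, take $\F=\{\X\}$. Otherwise, for $j\in\ib L$, let $k$ be the largest integer in $[b^{j-1},b^j)$ with $\pi[k,b^j)\geq c_j/2$. It exists because $\pi(\X_{j-1})\geq c_j$. We have $\pi[k+1,b^j)<c_j/2$, whereas $\pi[k+1,b(k+1))\geq c_j$. Hence the interval $J_j=[k,b(k+1))\cap\X$ meets each of $\X_{j-1}$ and $\X_j$ in mass at least $c_j/2$.

Let $\mu_j$ and $\xi_j$ be the $\pi$-means of $f$ on $\X_j$ and $J_j$. For $i\in\{j-1,j\}$,
\[
\frac{c_j}2(\mu_i-\xi_j)^2\leq2\sum_{x\in\X_i\cap J_j}\pi(x)\big[(f(x)-\mu_i)^2+(f(x)-\xi_j)^2\big].
\]
Therefore
\begin{equation}\label{eq:bridge}
c_j(\mu_j-\mu_{j-1})^2\leq8\big(V_{\X_{j-1}}(f)+V_{\X_j}(f)+V_{J_j}(f)\big).
\end{equation}

Choose a median level $j_0$, so that $\pi[1,b^{j_0+1})\geq1/2$ and $\pi[b^{j_0},\infty)\geq1/2$. By \eqref{eq:tau},
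\[
\pi[b^j,\infty)\sum_{r=j_0+1}^j\frac1{c_r}\leq2\tau\quad(j>j_0),\qquad
\pi[1,b^i)\sum_{r=i}^{j_0}\frac1{c_r}\leq2\tau\quad(1\leq i\leq j_0).
\]
Applying \eqref{eq:hardy} on each side of $j_0$, and then \eqref{eq:bridge} and $\tau\geq1/2$, we find
\begin{align*}
\Var_\pi(f)&\leq\sum_{j=0}^LV_{\X_j}(f)+\sum_{j=0}^L\pi(\X_j)(\mu_j-\mu_{j_0})^2\\
&\leq\sum_{j=0}^LV_{\X_j}(f)+8\tau\sum_{j=1}^Lc_j(\mu_j-\mu_{j-1})^2\\
&\lesssim\tau\Big(\sum_{j=0}^LV_{\X_j}(f)+\sum_{j=1}^LV_{J_j}(f)\Big).
\end{align*}
Apply Lemma \ref{lem:window} to each $\X_j$ and each $J_j$, and collect the resulting families. They lie in $[b^{j-1},b^{j+1})$ and $[b^{j-2},b^{j+1})$ respectively, so a state is involved in at most five of them.
\end{proof}

Combined with Lemma \ref{lem:test}, this shows that $\tau_b$ is stable under merging states.

\begin{lemma}\label{lem:merge}
Let $\widehat\pi$ be the distribution of the block masses, arranged in non-increasing order, of a partition with blocks of size at most $D$. For $2\leq b'\leq b$,
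\[
\tau_{b'}(\widehat\pi)\lesssim D\,\frac b{b'}\,\tau_b(\pi).
\]
\end{lemma}

\begin{proof}
We may assume that there are at least $b'$ blocks. With $\F$ from Proposition \ref{prop:cover}, set $P=I-m_0^{-1}\sum_{A\in\F}(I-G_A)$. This is a reversible transition matrix of degree at most $6m_0b$, and $\E_P\gtrsim\Var_\pi/\tau_b(\pi)$.

Consider the projection chain $\overline P(a,a')=\widehat\pi(a)^{-1}\sum_{x\in Y_a,\,y\in Y_{a'}}\pi(x)P(x,y)$ on the blocks $Y_a$ \citep{JSTV}. It is $\widehat\pi$-reversible and has degree at most $6m_0bD$. Its Dirichlet form is that of $P$ on block-constant functions, so $\E_{\overline P}\gtrsim\Var_{\widehat\pi}/\tau_b(\pi)$. Now apply Lemma \ref{lem:test} to $\widehat\pi$ and $b'$, with $\Lambda=6m_0bD/(b'-1)$.
\end{proof}

\subsection{Reduction to two or three group actions}

From now on, let
\[
q=2\quad\text{if }b\geq3,\qquad q=3\quad\text{if }b=2 .
\]
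To remove overlaps we represent a vertex by a cloud of states, one for each set that contains it. This device is familiar from degree reduction for expanders \citep{RVW}. In our weighted setting the states of a cloud may be too light to represent it, so we take its representatives from the preceding cloud.

\begin{prop}\label{prop:two}
For every $\pi$ and $b\geq2$, there are $G_1,\dots,G_q\in\Gb$ such that
\[
\Var_\pi(f)\lesssim\tau_b(\pi)\sum_{i=1}^q\E_{G_i}(f)\qquad\text{for all }f .
\]
\end{prop}

\begin{proof}
Put $m_1=12m_0$ and $D=6m_1$. Cut $\X$ into consecutive clouds $Y_1,Y_2,\dots$ of size $D$, the last possibly smaller. Let $z_a=\min Y_a$ and $\widehat\pi(a)=\pi(Y_a)$. Then $\widehat\pi$ is non-increasing and $\widehat\pi(a)\leq D\pi(z_a)$. Write $\widehat V_A$ for the analogue of $V_A$ under $\widehat\pi$.

\textbf{Step 1: a family on the clouds.} We claim that there is a family $\widehat\F$ of sets of clouds, with sizes in $\ib{2,b}$ and overlap at most $m_1$, in which cloud $1$ belongs to at most one set of size greater than two, and such that
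\begin{equation}\label{eq:cloud}
\Var_{\widehat\pi}(g)\lesssim\tau_b(\pi)\sum_{A\in\widehat\F}\widehat V_A(g)\qquad\text{for all }g.
\end{equation}
If $b\geq m_1$, apply Proposition \ref{prop:cover} to $\widehat\pi$ with $b'=\lfloor b/(6m_0)\rfloor$. Replace the sets containing cloud $1$ by their union. The union has size at most $b$, and the replacement costs a factor of at most $m_0$.

If $b<m_1$, apply the proposition with $b'=2$. Replace each set, which has at most $12$ elements, by the pairs joining its least element to the others. By \eqref{eq:pair} this costs a factor of at most $2$, and the overlap becomes at most $11m_0$.

In both cases $b/b'\leq m_1$, so $\tau_{b'}(\widehat\pi)\lesssim\tau_b(\pi)$ by Lemma \ref{lem:merge}. Discarding singletons proves the claim.

\textbf{Step 2: the partitions.} Call a state a \emph{port} if it is congruent to $2$ modulo $3$. Every cloud other than the last contains $2m_1$ ports. We can therefore assign distinct states $p(a,A)$ to all incidences $a\in A\in\widehat\F$ as follows:
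\[
p(a,A)=\begin{cases}
\text{a port of }Y_{a-1},&a\geq2,\\
\text{a port of }Y_1,&a=1,\ |A|=2,\\
1,&a=1,\ |A|\geq3 .
\end{cases}
\]
The sets $A^\circ=\{p(a,A):a\in A\}$ and the pairs $\{3i,3i+1\}$, $i\geq1$, are all disjoint. Let them be the orbits of $G_1$. If $b\geq3$, let $G_2$ have orbits $\{3i-2,3i-1,3i\}$. If $b=2$, let $G_2$ and $G_3$ have orbits $\{3i-2,3i-1\}$ and $\{3i-1,3i\}$ respectively. All sets are intersected with $\X$, and all these kernels lie in $\Gb$.

\textbf{Step 3: comparison.} Put $\E=\sum_{i=1}^q\E_{G_i}$. Each pair $\{w,w+1\}$ lies in one of the listed pairs or triples, and each of these contains at most two such pairs. By Cauchy--Schwarz, monotonicity of $\pi$ and \eqref{eq:pair},
\begin{align}
\mathcal R(f)&:=\sum_{0<y-x\leq D}\pi(y)(f(y)-f(x))^2\notag\\
&\leq D^3\sum_{w<n}\pi(w+1)(f(w+1)-f(w))^2\leq4D^3\E(f).\label{eq:near}
\end{align}
Let $g(a)=f(z_a)$. Then
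\begin{equation}\label{eq:split}
\Var_\pi(f)\leq2\mathcal R(f)+2\Var_{\widehat\pi}(g).
\end{equation}

Set $\omega(a,A)=\widehat\pi(a)$, except that $\omega(1,\{1,a'\})=\widehat\pi(a')$. Using \eqref{eq:pair} in the exceptional case, we have
\[
\widehat V_A(g)\leq2\sum_{a\in A}\omega(a,A)(g(a)-\xi)^2\qquad\text{for every }\xi.
\]
Moreover, with $p=p(a,A)$,
\[
\omega(a,A)\leq D\min\{\pi(p),\pi(z_a)\}\qquad\text{and}\qquad|p-z_a|\leq D .
\]
Indeed, $p\leq z_a$ outside the exceptional case, and $z_1<p<z_{a'}$ in that case. Taking $\xi$ to be the $\pi$-mean of $f$ on $A^\circ$ gives
\[
\widehat V_A(g)\leq4D\,V_{A^\circ}(f)+4D\sum_{a\in A}\min\{\pi(p),\pi(z_a)\}(f(p)-f(z_a))^2 .
\]
Each port is used at most once, and no $z_a$ is a port. The non-zero terms in the last sum, over all $A$, are therefore distinct terms of $\mathcal R(f)$. Hence $\sum_A\widehat V_A(g)\leq4D(\E(f)+\mathcal R(f))$. Since $D$ is an absolute constant, \eqref{eq:cloud}, \eqref{eq:near} and \eqref{eq:split} finish the proof.
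\end{proof}

\subsection{The optimal absolute spectral gap}

We can now state the first main result.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c_*>0$ such that the following holds for all $n\geq b\geq2$, all targets $\pi$ and all $t\geq q$.
\begin{enumerate}
\item[(i)] Let $T_t=G_1\cdots G_t$ cycle through the $q$ kernels of Proposition \ref{prop:two}. Then, for every $\pi$-reversible $P$,
\[
\|T_t-\Pi\|\leq e^{-c_*t/\tau_b(\pi)},\qquad\rho(T_tPT_t^*)\leq e^{-2c_*t/\tau_b(\pi)}\rho(P).
\]
\item[(ii)] For every $\pi$-reversible $P$ of degree at most $bt$,
\[
\max_T\lambda(TPT^*)\ \asymp\ 1-\min_T\|T-\Pi\|\ \asymp\ \min\Big\{1,\frac t{\tau_b(\pi)}\Big\},
\]
where $T$ ranges over all products of $t$ kernels from $\Gb$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first bound in (i) follows from Proposition \ref{prop:two} and Lemma \ref{lem:scan} with $\Gamma=\Pi$. The second follows from the identity $TPT^*-\Pi=(T-\Pi)(P-\Pi)(T-\Pi)^*$. Since $\rho(P)\leq1$, part (i) gives both lower bounds in (ii). The upper bounds follow from Proposition \ref{prop:upper} with $\Lambda=2t$ and from $\|T-\Pi\|\geq\langle f,Tf\rangle$.
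\end{proof}

Thus $q$ fixed actions, used in turn, are as good as $t$ freely chosen ones, up to an absolute constant. In particular, for $b\geq3$ the best pair of actions has $1-\|G_1G_2-\Pi\|\asymp1/\tau_b(\pi)$. This norm is the cosine studied in Section 8.4 of \citet{CLW}.

\begin{remark}
The range $t\geq q$ is best possible. If $t=1$, $P=I$ and $n>b$, the gap is zero. If $b=t=2$, the two partitions are matchings, whose union consists of paths and cycles. For uniform $\pi$, some unit $f\in\ell^2_0(\pi)$ then has $\E_{G_1}(f)+\E_{G_2}(f)\lesssim n^{-2}$. Lemma \ref{lem:gao} gives $\lambda(G_1G_2G_1)\lesssim n^{-2}$, although $\tau_2(\pi)\asymp1$ by Proposition \ref{prop:power} below.
\end{remark}

\section{Exact sampling by alternating group actions}\label{sec:exact}

Throughout this section, $n>b\geq2$. We first observe that exact deterministic products are confined to exceptional targets.

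\begin{prop}\label{prop:generic}
For Lebesgue-almost every $\pi$ in the simplex, no finite product of kernels from $\Gb$ equals $\Pi$.
\end{prop}

\begin{proof}
Fix a finite sequence of partitions, and write $\pi(x)=w_x/\sigma$ with $\sigma=\sum_xw_x$. The $(1,1)$ entry of the product is a quotient $U(w)/W(w)$ of polynomials, in which $W$ is a product of sums of $w_x$ over proper subsets of $\X$. Equality with $\pi(1)$ forces $\sigma U=w_1W$. This is not a polynomial identity, because the irreducible polynomial $\sigma$ divides no factor on the right. Equality therefore holds on a null set of $w$, and by scale invariance on a null set of $\pi$. There are only countably many sequences.
\end{proof}

We therefore allow the sequence of actions to be random. Let $\mathcal C_t$ be the convex hull of the products of $t$ kernels from $\Gb$, and define
\[
N_b(\pi):=\inf\{t:\Pi\in\mathcal C_t\}.
\]
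To run an element of $\mathcal C_t$, one draws a list of $t$ actions independently of the state and performs the $t$ Gibbs steps. There is no rejection step and no stopping rule. Note that $\mathcal C_s\subseteq\mathcal C_{s+1}$ and $\mathcal C_s\mathcal C_t\subseteq\mathcal C_{s+t}$.

\subsection{From approximate to exact sampling}

Let $\Gamma_x:=G_{\X\setminus\{x\}}$ be the kernel that fixes $x$ and resamples among all other states. We show that short words in these kernels surround $\Pi$ in every direction. Good approximations of these words then still contain $\Pi$ in their convex hull.

\begin{prop}\label{prop:surround}
Suppose that for each $x\in\ib{2,n}$ there is $\widetilde\Gamma_x\in\mathcal C_s$ with $\|\widetilde\Gamma_x-\Gamma_x\|\leq\pi_{\min}^4/12$. Then $N_b(\pi)\leq3s+1$.
\end{prop}

\begin{proof}
All indices $x,y,z$ below lie in $\ib{2,n}$. Since state $1$ is the heaviest, $\pi(x)\leq1/2$, and $\pi(x)+\pi(y)\leq2/3$ for $x\neq y$.

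Let $v_x=\mathbf 1_x-\pi(x)$ and $(u\otimes v)f=u\langle v,f\rangle$. Then $\Gamma_x=\Pi+v_x\otimes v_x/\|v_x\|^2$, with $\|v_x\|^2=\pi(x)(1-\pi(x))$. For any $\pi$-stationary kernel $W$ we have $\langle v_x,Wv_y\rangle=\pi(x)(W(x,y)-\pi(y))$, and so
\[
\Gamma_xW\Gamma_y=\Pi+\frac{\zeta}{(1-\pi(x))(1-\pi(y))}\,v_x\otimes v_y,\qquad\zeta:=\frac{W(x,y)}{\pi(y)}-1 .
\]
Both signs of $\zeta$ are available.
\begin{itemize}
\item If $x\neq y$, then $W=I$ gives $\zeta=-1$, and $W=G_{\{x,y\}}$ gives $\zeta=(\pi(x)+\pi(y))^{-1}-1\geq1/2$.
\item If $x=y$, then $W=I$ gives $\zeta\geq1$. For any $z\neq x$, the kernel $W=\Gamma_zG_{\{x,z\}}$ gives
\[
\zeta=-\frac{\pi(z)(1-\pi(x)-\pi(z))}{(1-\pi(z))(\pi(x)+\pi(z))}\leq-\frac{\pi_{\min}}2 .
\]
\end{itemize}
We thus obtain kernels $K_{xy}^\pm=\Pi\pm\alpha_{xy}^\pm\,v_x\otimes v_y$ with $\alpha_{xy}^\pm\geq\pi_{\min}/2$. Each is a product of at most three kernels $\Gamma_\cdot$ and one kernel of $\Gb$. Replacing each $\Gamma_\cdot$ by $\widetilde\Gamma_\cdot$ gives $\widetilde K_{xy}^\pm\in\mathcal C_{3s+1}$. All factors are contractions, so $\|\widetilde K_{xy}^\pm-K_{xy}^\pm\|\leq\pi_{\min}^4/4$.

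The matrices $\widetilde K_{xy}^\pm-\Pi$ lie in $\mathcal Z=\{E:E\Pi=\Pi E=0\}$. The functions $v_x$ form a basis of $\ell_0^2(\pi)$, with dual basis $u_x=\mathbf 1_x/\pi(x)-\mathbf 1_1/\pi(1)$. Hence every $E\in\mathcal Z$ can be written as
\begin{equation}\label{eq:basis}
E=\sum_{x,y}\langle u_x,Eu_y\rangle\,v_x\otimes v_y,\qquad|\langle u_x,Eu_y\rangle|\leq\frac{2\|E\|}{\pi_{\min}} .
\end{equation}

Suppose that $\Pi$ is not in the convex hull of the $\widetilde K_{xy}^\pm$. Then some linear functional $\psi$ on $\mathcal Z$ is strictly positive at every $\widetilde K_{xy}^\pm-\Pi$. Normalise it so that $\max_{x,y}|\psi(v_x\otimes v_y)|=1$. By \eqref{eq:basis} and $n\leq1/\pi_{\min}$, we have $|\psi(E)|\leq2\|E\|/\pi_{\min}^3$. Choose $(x,y)$ attaining the maximum, and the sign opposite to that of $\psi(v_x\otimes v_y)$. Then
\[
\psi(\widetilde K_{xy}^\pm-\Pi)\leq-\frac{\pi_{\min}}2+\frac2{\pi_{\min}^3}\cdot\frac{\pi_{\min}^4}4=0,
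\]
a contradiction.
\end{proof}

\subsection{The number of group actions}

For nearly flat targets and large $b$, the following estimate is better than Theorem \ref{thm:gap}(i).

\begin{lemma}\label{lem:random}
Let $\mu$ be a target on $m$ states with $\max\mu\leq\kappa/m$. Some convex combination $\overline G$ of its Gibbs kernels with orbits of size at most $b$ satisfies $\|\overline G-\Pi_\mu\|\leq8\kappa/(8\kappa+b)$ on $\ell^2(\mu)$, where $\Pi_\mu(x,y)=\mu(y)$.
\end{lemma}

\begin{proof}
We may assume $m>b$, and we note that $\kappa\geq1$. Let $\overline G$ be the mean of $G$ for a uniformly random partition into $\lceil m/b\rceil$ blocks whose sizes differ by at most one. These sizes lie between $\lfloor(b+1)/2\rfloor$ and $b$.

Fix $x\neq y$ and condition on $|\Orb(x)|=s\geq2$. Then $y\in\Orb(x)$ with probability $(s-1)/(m-1)$. Given this event as well, the mean of $\mu(\Orb(x))$ is at most
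\[
\frac{2\kappa}m+\frac{s-2}{m-2}\leq\frac{2\kappa+s-1}{m-1}.
\]
By Jensen's inequality, the mean of $G(x,y)$ given $s$ is at least $\mu(y)(s-1)/(2\kappa+s-1)$. If $b\geq3$, then always $s-1\geq b/4$. If $b=2$, then $s=2$ with probability at least $2/3$. In both cases
\[
\overline G(x,y)\geq(1-\theta)\mu(y),\qquad\theta=\frac{8\kappa}{8\kappa+b},
\]
and this is trivial for $x=y$. Thus $\overline G=(1-\theta)\Pi_\mu+\theta W$ for a $\mu$-stationary kernel $W$, and $\|W-\Pi_\mu\|\leq1$.
\end{proof}

This brings us to the second main result.

\begin{theorem}\label{thm:exact}
For all $n>b\geq2$ and every target $\pi$,
\[
\max\Big\{\frac{\log_bn}2,\ \frac{\tau_b(\pi)}{136}\Big\}\leq N_b(\pi)\lesssim\tau_b(\pi)\log\frac1{\pi_{\min}} .
\]
Moreover, with $\kappa=n\pi(1)$,
\[
N_b(\pi)\lesssim\frac{\log(1/\pi_{\min})}{\log\big(1+b/(16\kappa)\big)} .
\]
\end{theorem}

\begin{proof}
Suppose $\Pi\in\mathcal C_t$. Averaging the first inequality of Proposition \ref{prop:upper} gives $0=\langle f,\Pi f\rangle\geq1-136t/\tau$. Also, every $G\in\Gb$ has $G(1,1)\geq1/b$ and column sums at most $b$. Hence $\pi(1)\geq b^{-t}$ and $n\pi(1)\leq b^t$, so that $n\leq b^{2t}$. This proves the lower bound.

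For the upper bounds, fix $x\geq2$. Let $\widehat\pi$ be the distribution on $\X\setminus\{x\}$ obtained by merging $x$ into state $1$. By Lemma \ref{lem:merge}, $\tau_b(\widehat\pi)\lesssim\tau_b(\pi)$. Take the $q$ partitions that Proposition \ref{prop:two} provides for $\widehat\pi$, add the orbit $\{x\}$, and let $G_1,\dots,G_q$ be their Gibbs kernels under $\pi$. Since $\widehat\pi/2\leq\pi\leq\widehat\pi$ on $\X\setminus\{x\}$, passing from $\widehat\pi$ to $\pi$ changes each $V_A$ by a factor of at most $2$. Therefore
\[
\|(I-\Gamma_x)g\|^2=V_{\X\setminus\{x\}}(g)\lesssim\tau_b(\pi)\sum_{i=1}^q\E_{G_i}(g)\qquad\text{for all }g.
\]
By Lemma \ref{lem:scan} with $\Gamma=\Gamma_x$, a product of $s\lesssim\tau_b(\pi)\log(1/\pi_{\min})$ kernels is within $\pi_{\min}^4/12$ of $\Gamma_x$. Proposition \ref{prop:surround} gives the first upper bound.

Alternatively, apply Lemma \ref{lem:random} to $\pi$ conditioned on $\X\setminus\{x\}$, whose largest probability is at most $2\kappa/(n-1)$. After adding the orbit $\{x\}$, we obtain $\overline G\in\mathcal C_1$ with
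\[
\|\overline G^{\,s}-\Gamma_x\|\leq\big(1+b/(16\kappa)\big)^{-s}.
\]
Proposition \ref{prop:surround} now gives the second upper bound. Rounding of $s$ is harmless, because the ratio in that bound is at least $1$.
\end{proof}

\begin{corollary}\label{cor:flat}
Fix $K\geq1$. If $n^{-K}\leq\pi(x)\leq K/n$ for all $x$, then $N_b(\pi)\asymp_K\log_bn$ for all $n>b\geq2$.
\end{corollary}

\begin{proof}
By Bernoulli's inequality, $\log(1+b/(16K))\geq(\log b)/(16K)$. Apply Theorem \ref{thm:exact}.
\end{proof}

With a random list of actions, the logarithmic count of \citet{CLW} therefore needs no symmetry of the target and no arithmetic condition on $n$, and its order is optimal.

\subsection{An example attaining the upper bound}

Corollary \ref{cor:flat} shows that the lower bound in Theorem \ref{thm:exact} can be of the correct order. The next example shows that the product in the upper bound cannot be replaced by a sum.

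\begin{prop}
Let $L\geq2$, $n=2^{L+1}-1$ and $\delta=2^{-L}$. Set $\pi(1)=1-\delta$, and $\pi(x)=\delta2^{-j}/L$ for $x\in\X_j=[2^j,2^{j+1})$, $j\in\ib L$. Then
\[
\tau_2(\pi)\asymp L^2,\qquad\log(1/\pi_{\min})\asymp L,\qquad N_2(\pi)\asymp L^3 .
\]
\end{prop}

\begin{proof}
Direct calculation gives $c_j=\delta/L$ for all $j$ and $\pi_{\min}=4^{-L}/L$. The first two claims follow, and Theorem \ref{thm:exact} gives $N_2(\pi)\lesssim L^3$.

For the reverse inequality, the chain rule and data processing show that for any distributions $\nu,\mu$ and any Gibbs kernel $G$,
\[
D_{KL}(\nu\|\mu G)=D_{KL}(\nu\|\nu G)+D_{KL}(\nu G\|\mu G)\leq D_{KL}(\nu\|\nu G)+D_{KL}(\nu\|\mu).
\]
Iterating from $\mu=\nu$ and using convexity in the second argument, we get
\begin{equation}\label{eq:entropy}
D_{KL}(\nu\|\pi)\leq N_2(\pi)\max_{G\in\mathbb G_2}D_{KL}(\nu\|\nu G).
\end{equation}
Take $\nu(x)=j^22^{-j}/Z$ on $\X_j$, where $Z=\sum_{j=1}^Lj^2$. Its support has $\pi$-mass $\delta$, so $D_{KL}(\nu\|\pi)\geq L\log2$.

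Let $h=\nu/\pi$. An orbit $\Orb$ contributes $\sum_{x\in\Orb}\pi(x)h(x)\log(h(x)/\overline h)$ to $D_{KL}(\nu\|\nu G)$, where $\overline h$ is the $\pi$-mean of $h$ on $\Orb$. Singletons contribute nothing, and an orbit $\{1,y\}$ contributes at most $\nu(y)\log(1/\pi_{\min})\lesssim L/Z$. Consider an orbit $\{x,y\}$ with $x\in\X_i$ and $y\in\X_{i+u}$, where $i\geq1$ and $u\geq0$. By $\log z\leq z-1$ and \eqref{eq:pair}, it contributes at most
\[
\frac{V_\Orb(h)}{\overline h}\leq\frac{\pi(y)(h(y)-h(x))^2}{h(x)}\leq\frac{2^{-i-u}u^2(u+2)^2}Z\lesssim\frac{2^{-i}}Z .
\]
Since $|\X_i|=2^i$, the total is $\lesssim L/Z\lesssim L^{-2}$. Now \eqref{eq:entropy} gives $N_2(\pi)\gtrsim L^3$.
\end{proof}

\section{Consequences for tuning}\label{sec:tuning}

Up to a logarithmic factor, the only obstruction to successful tuning is a range of ranks $[k,bk)$ with little mass that separates two heavier parts. Define
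\[
\Phi_b(\pi):=\max_{k\in\ib n}\frac{\pi[1,k)\,\pi[bk,\infty)}{\pi[k,bk)} .
\]

\begin{prop}\label{prop:phi}
For $n\geq b$, we have $\Phi_b(\pi)\leq\tau_b(\pi)\leq(1+\Phi_b(\pi))\log_bn$.
\end{prop}

\begin{proof}
Only $k$ with $bk\leq n$ contribute to $\Phi_b$. For such $k$, choose $r\in\ib L$ with $b^{r-1}\leq k<b^r$. Taking $i=j=r$ in \eqref{eq:tau} gives the first inequality. Conversely, if $k$ attains the minimum defining $c_r$, then
\[
\pi[1,b^r)\,\pi[b^r,\infty)\leq\pi[1,k)\,\pi[bk,\infty)+\pi[k,bk)\leq(\Phi_b(\pi)+1)c_r .
\]
So each of the at most $L$ terms in \eqref{eq:tau} is at most $1+\Phi_b(\pi)$.
\end{proof}

Consider targets on $\{-1,+1\}^d$ for which $\log(1/\pi_{\min})$ is polynomial in $d$. By Theorem \ref{thm:exact} and Proposition \ref{prop:phi}, polynomially many involutions suffice for exact sampling if and only if $\Phi_2(\pi)$ is polynomially bounded. The condition can fail. If $\pi(1)=1/2$, the other states are equally likely and $n\geq4b$, then $k=2$ gives $\Phi_b(\pi)\gtrsim n/b$.

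\subsection{An example on power laws}

\begin{prop}\label{prop:power}
Let $\pi(x)=x^{-s}/Z$ on $\ib n$, with $n\geq3$ and $s\geq0$. If $s\neq1$, then $\tau_2(\pi)\asymp_s1$ and $N_2(\pi)\asymp_s\log n$. If $s=1$, then $N_2(\pi)\gtrsim\tau_2(\pi)\asymp(\log n)^2$.
\end{prop}

\begin{proof}
Constants may depend on $s$. Put $a_r=2^{r(1-s)}/Z$. For $r<L$ we have $\pi(\X_r)\asymp a_r$ and $c_r\asymp a_r$, while $\pi(\X_L)\lesssim a_L$. Each interval in the definition of $c_L$ either lies in $\X$ or contains $\X_L$. Thus $c_L\gtrsim\pi(\X_L)$, and the term $r=L$ contributes $O(1)$ to \eqref{eq:tau}.

If $s<1$, then $\pi[1,2^i)\lesssim a_i$ and $\sum_{r\geq i}1/a_r\lesssim1/a_i$. If $s>1$, then $\pi[2^j,\infty)\lesssim a_j$ and $\sum_{r\leq j}1/a_r\lesssim1/a_j$. In both cases $\tau_2\asymp1$. If $s=1$, then $a_r\asymp1/L$, so $\tau_2\lesssim L^2$. For $L\geq3$, the choice $i=\lceil L/3\rceil$, $j=\lfloor2L/3\rfloor$ attains this order. The claims on $N_2$ follow from Theorem \ref{thm:exact} and $\pi_{\min}\geq n^{-s-1}$.
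\end{proof}

\subsection{An example on the Curie--Weiss model}

Let $d$ be even and $\pi_\beta(x)\propto\exp\big(\frac\beta{2d}(\sum_{l}x_l)^2\big)$ on $\{-1,+1\}^d$. \citet[Section 6.1]{CLW} obtain polynomial mixing for $\beta\geq\max\{(d+1)/4,1\}$, using orbits of exponential size. The model is of course easy to sample by other means. Our point is that orbits of size two suffice at every temperature.

\begin{prop}
For every $\beta\geq0$ we have $\tau_2(\pi_\beta)\lesssim d^3$. Consequently, there are three involutions for which $T=G_1G_2G_3$ satisfies $\lambda(TPT^*)\gtrsim d^{-3}$ for every reversible $P$, and $N_2(\pi_\beta)\lesssim(1+\beta)d^4$.
\end{prop}

\begin{proof}
Let $S_i=\{x:|\sum_lx_l|=2i\}$ for $i\in\ib{0,d/2}$, and rank the states by decreasing $i$. Up to normalisation, $\pi_\beta(S_i)$ is $a_i$ or $2a_i$, where $a_i=\binom d{d/2-i}e^{2\beta i^2/d}$. With $u=2i+1$,
\[
\log\frac{a_{i+1}}{a_i}=\frac{2\beta u}d+\log\frac{d+1-u}{d+1+u}.
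\]
The right side is concave on $[0,d+1)$ and vanishes at $u=0$, so $(a_i)$ is unimodal.

Let $2k\leq n$, and let $S_i$ contain the state of rank $2k$. By unimodality, one of $\bigcup_{l\geq i}S_l$ and $\bigcup_{l\leq i}S_l$ has mass at most $(d+2)\pi_\beta(S_i)$. Hence
\[
\pi_\beta[1,k)\,\pi_\beta[2k,\infty)\leq(d+2)\pi_\beta(S_i).
\]
Also $|S_i|\leq2kd$, since $|S_{d/2}|=2$ and otherwise $|S_i|\leq d|S_{i+1}|$ with $|S_{i+1}|<2k$. Therefore $\pi_\beta[k,2k)\geq\pi_\beta(S_i)/(2d)$, which gives $\Phi_2(\pi_\beta)\leq2d(d+2)$. The claims follow from Proposition \ref{prop:phi}, Theorems \ref{thm:gap} and \ref{thm:exact}, and $\log(1/\pi_{\min})\leq d\log2+\beta d/2$.
\end{proof}

All our bounds count group actions and leave out the cost of finding them. The partitions of Proposition \ref{prop:two} are computed from the sorted list of probabilities, and the mixture in Proposition \ref{prop:surround} solves a linear feasibility problem in $2(n-1)^2$ variables. On an exponentially large space, Theorem \ref{thm:gap} therefore gives the benchmark for any tuning procedure with bounded orbits. Reaching it without enumerating the states requires further structure in the model.

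\end{document}
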